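# Costs and Benefits of Minimizing Reconstruction Error in Fair Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A data producer who must remove sensitive information from data without knowing the prediction task can try to move the data as little as possible. McNamara, Ong and Williamson justified this by showing that reconstruction error bounds the *cost of mistrust* for every Lipschitz target. We determine the exponent in the best converse to their bound. Consider Euclidean inputs of diameter at most one, $m$ sensitive groups, and possibly randomized representations computed from the input alone. Suppose some representation meeting a fairness requirement costs at most $\delta$ on all 1-Lipschitz targets. For fixed $m\ge3$, we show that minimizing reconstruction error under that requirement costs $O((\delta\log(1/\delta))^{1/2+1/m})$, in every dimension. We construct high-dimensional distributions on which, under exact parity, every near-minimizer costs $\Omega(\delta^{1/2+1/m})$. For two groups the cost is $O(\delta\log^2(1/\delta))$. Reconstruction error is therefore a nearly optimal objective for two groups, and can be polynomially suboptimal for three.

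## 1 Introduction

Fair representation learning lets an organization share data with parties it does not trust. In the model of McNamara, Ong, and Williamson (2019), a *data producer* cleans the input so that no *data user* can discriminate much, and a *data regulator* checks the result. Cleaning also limits well-intentioned users. Their loss is called the *cost of mistrust*.

The producer often does not know what the users will predict. For this case, McNamara, Ong, and Williamson propose minimizing average reconstruction error. Their Theorems 1 and 3 show that it bounds the cost for all targets with Lipschitz conditional probabilities. They treat two groups and name multiple groups as future work.

Minimizing an upper bound need not make the bounded quantity nearly minimal. We therefore ask: if some fair representation serves every Lipschitz target well, must the one with least reconstruction error do so too? The answer depends on the number of groups.

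### 1.1 Contributions of This Paper

*Scientific significance:* For Euclidean inputs of unit diameter and unrestricted dimension, the objective can turn an achievable cost $\delta$ into $\delta^{1/2+1/m}$. Up to logarithms, it can do no worse. The exponent is $1$ for two groups and $5/6$ for three, and it tends to $1/2$.

*Policy significance:* Evidence that least-distortion cleaning works for a binary attribute does not automatically carry over to finer categories. In our worst-case examples, which require exact parity, it damages a target whose optimal classifier was already fair. An equally fair representation avoids this damage.

*Novel technical results:* We prove the lower bound in Theorem 1. Theorem 3 gives the upper bound, for randomized representations and any fairness requirement preserved by post-processing. Theorems 2 and 4 show, up to logarithms, that for $m\ge3$ the worst multiplicative loss in $\mathbb R^d$ is $\sqrt d$. They also show that allowing arbitrary norms changes the exponent to $m/(2m-2)$.

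Each theorem is followed by the idea of its proof. Appendix A collects the bounds and Appendix B proves them.

## 2 Background

Fair representations were introduced by Zemel et al. (2013) and Feldman et al. (2015). The closest results to ours bound downstream loss from above, by reconstruction error (McNamara, Ong, and Williamson 2017; 2019) or by Wasserstein distance (del Barrio et al. 2018, Theorem 4.3). The latter authors note that an upper bound gives only a guideline for choosing the repair. Zhou and Marecek (2023) study repair that does not observe each individual's group, for a binary attribute.

Known negative results answer different questions. Zhao and Gordon (2019) bound the error on a given target when base rates differ. Lechner et al. (2021) give impossibility results for representations meant to serve all tasks. Hu et al. (2026) show that reconstruction objectives based on log loss can fail to preserve a class of tasks under a size budget. We know of no earlier result giving the exponent by which reconstruction error can lose to the best equally fair representation.

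Our proofs borrow several tools. We compare representations as Blackwell (1953) compares experiments. We use the exponentially shifted partitions of Miller, Peng, and Xu (2013), random signs on clusters as in Rao (1999), and the regularization of Lasry and Lions (1986). Disjoint spherical caps, and nets on an enclosing sphere, come from the approximation of convex bodies (Dudley 1974; Bronshteyn and Ivanov 1975). The tensor feature map in our example appears in Stoudenmire and Schwab (2016).

## 3 Cost of Mistrust vs Reconstruction Error

The input $X$ lies in a compact set $\mathcal X\subset\mathbb R^d$ of diameter at most 1. The norm is Euclidean unless stated otherwise. The sensitive variable is $S\in\{1,\dots,m\}$, and $\eta_s(x):=\Pr(S=s\mid X=x)$.

A representation $f$ is a possibly randomized map from $\mathcal X$ to a standard Borel space. Its output $X^f$ depends on other variables only through $X$. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $m$.

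### 3.1 Cost of Mistrust

Let $Y$ be a binary target with $\eta_Y(x):=\Pr(Y=1\mid X=x)$ and cost parameter $c_Y\in[0,1]$. The cost-sensitive risk of a decision $\hat Y\in\{0,1\}$ is a constant minus $\mathbb E[u(X)\hat Y]$, where $u=\eta_Y-c_Y$. A fairness penalty subtracts terms $\lambda_s(\eta_s-c_s)$ from $u$ (Menon and Williamson 2018). The cost of mistrust is the increase in optimal risk when $X^f$ replaces $X$.

**Definition 1 (Worst-case cost of mistrust).** *Let $u_\pm:=\max(\pm u,0)$. The cost of mistrust of $f$ for $u$ is*
$$\Delta_f(u):=\mathbb E\,u_+(X)-\mathbb E\big(\mathbb E[u(X)\mid X^f]\big)_+=\mathbb E\min\big(\mathbb E[u_+(X)\mid X^f],\ \mathbb E[u_-(X)\mid X^f]\big).$$
*Its worst-case cost $M(f)$ is the supremum of $\Delta_f(u)$ over 1-Lipschitz $u$.*

Every 1-Lipschitz $u$ that changes sign comes from a target: take $c_Y=-\min u$ and $\eta_Y=u+c_Y$. Hence $M(f)$ is the smallest quantity that can replace reconstruction error in Theorem 3 of McNamara, Ong, and Williamson (2019).

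### 3.2 Reconstruction Error

If $f$ has outputs in $\mathbb R^d$, put $\operatorname{Rec}(f):=\mathbb E\|X-X^f\|$. Extend $u$ to a 1-Lipschitz function on $\mathbb R^d$. If $u(z)\ge0$ then $u_-(x)\le|u(x)-u(z)|$, and if $u(z)\le 0$ the same holds for $u_+$. This recovers their bound:
$$\Delta_f(u)\le\mathbb E|u(X)-u(X^f)|,\qquad M(f)\le\operatorname{Rec}(f).\tag{1}$$

**Definition 2 (Fairness requirement).** *A representation $f'$ is* at least as fair as *$f$ if $(S,X^{f'})$ has the law of $(S,G(X^f))$ for some randomized map $G$. A* fairness requirement *is a set of representations that, with any $f$, contains all those at least as fair. We call $f$* perfectly fair *if $X^f$ is independent of $S$.*

Perfect fairness, or exact parity, is one such requirement. So is any limit on an optimal adversary's statistical parity, disparate impact or cost-sensitive risk.

**Definition 3 (Near-minimizer).** *A near-minimizer for a requirement is a member whose reconstruction error is at most twice the infimum over that requirement.*

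## 4 Costs of Minimizing Reconstruction Error

We first show that, with three or more groups, every near-minimizer can be far worse than an equally fair alternative.

**Theorem 1 (Lower bound on the cost of near-minimizers).** *Let $m\ge3$ and $0<\delta\le1/2$. There are a dimension $d$ and a distribution of $(X,S)$, with equally likely groups and 1-Lipschitz $\eta_s$, such that:*

*(a) Some deterministic, perfectly fair $f_0$ has $M(f_0)\le\delta$.*

*(b) For one affine 1-Lipschitz $u$, every near-minimizer $f$ for perfect fairness has*
$$\Delta_f(u)\ge c\,\delta^{1/2+1/m}.$$

*Part (b) also holds if the infimum in Definition 3 is taken over deterministic representations. The optimal decision $\mathbf 1(u(X)>0)$ is independent of $S$.*

*Proof idea.* Rare points can be paired with common points so that each pair reveals nothing about $S$. The pairs differ along many coordinates, so a Lipschitz target separates few of them. Three or more groups allow a separate direction of imbalance for each kind of pair, and these cannot all be cancelled by short moves. We add a distant population that can cancel them with less reconstruction error than the pairing needs. Every near-minimizer mixes this population with the rest, and one affine target detects the mixing. □

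In this example $S$ is not a function of $X$, and $d$ is exponential in a power of $1/\delta$. The same construction gives two further bounds.

**Theorem 2 (Lower bounds by dimension and for other norms).** *Let $m\ge3$.*

*(a) For every sufficiently large $d$, there are a distribution in $\mathbb R^d$ and a $\delta>0$ such that some perfectly fair $f_0$ has $M(f_0)\le\delta$, while every near-minimizer $f$ for perfect fairness has $M(f)\ge c\sqrt d\,\delta$.*

*(b) If the norm on $\mathbb R^d$ may also be chosen, Theorem 1 holds with exponent $m/(2m-2)$.*

*Proof idea.* We change how the cube underlying Theorem 1 is embedded. □

## 5 Benefits of Minimizing Reconstruction Error

The exponent in Theorem 1 cannot be lowered by any choice of distribution, dimension or fairness requirement.

**Theorem 3 (Dimension-free converse).** *Let $0<\delta\le1/2$ and $M(f)\le\delta$. There is a randomized $f'$ with finitely many outputs in $\mathcal X$, at least as fair as $f$, such that*
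$$\operatorname{Rec}(f')\le\begin{cases}C\,\delta\log^2(1/\delta)&\text{if }m=2,\\ C\,\big(\delta\log(1/\delta)\big)^{1/2+1/m}&\text{if }m\ge3.\end{cases}$$
*Consequently, by (1), every near-minimizer for a requirement containing $f$ has worst-case cost at most twice this bound.*

*Proof idea.* By duality, the least reconstruction error is at most the loss from using $X^f$ in a convex decision problem whose actions lie in $\mathbb R^{m-1}$. When an action chosen for one input is bad for another, their sublevel sets look different from one of $N$ viewpoints. In Euclidean space, these $N$ comparisons can be combined into one Lipschitz target at a loss of about $\sqrt N$. Balancing $N$ against the resolution gives the exponent. □

If $X$ has no atoms, $f'$ can be made deterministic. Indeed, a randomized rule with finitely many outputs can be replaced by a deterministic one that gives each output the same mass under finitely many atomless measures (Dvoretzky, Wald, and Wolfowitz 1951). Apply this to the law of $X$ weighted by each $\eta_s$ and by the distance to each output.

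**Theorem 4 (Upper bounds by dimension and for other norms).**

*(a) For every $m$, the bound in Theorem 3 may be replaced by $C\sqrt d\,\delta\log(1/\delta)$, with an absolute constant $C$.*

*(b) For an arbitrary norm on $\mathbb R^d$, Theorem 3 holds with $m/(2m-2)$ in place of $1/2+1/m$.*

*Proof idea.* For (a), we output a posterior sample and compare it with $X$ along a random direction. For (b), combining $N$ comparisons costs $N$ instead of $\sqrt N$. □

## 6 Conclusion

We have measured how much a data producer can lose by minimizing reconstruction error instead of the worst-case cost over Lipschitz targets. For bounded Euclidean inputs and randomized representations, the sharp exponent is $1/2+1/m$. Our upper and lower bounds still differ by logarithmic factors, and we have not optimized the constants' dependence on $m$. It also remains open whether a tractable objective avoids the polynomial loss for three or more groups.

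## A Summary of Bounds

The table bounds the worst-case cost of a near-minimizer when cost $\delta$ is achievable. Constants are omitted.

| Setting | Lower bound (exact parity) | Upper bound (any requirement) |
|---|---|---|
| $m=2$, any norm | not studied | $\delta\log^2(1/\delta)$ |
| $m\ge3$, Euclidean, any dimension | $\delta^{1/2+1/m}$ | $(\delta\log(1/\delta))^{1/2+1/m}$ |
| $m\ge3$, any norm and dimension | $\delta^{m/(2m-2)}$ | $(\delta\log(1/\delta))^{m/(2m-2)}$ |
| $m\ge3$, Euclidean $\mathbb R^d$, $d$ large | $\sqrt d\,\delta$, for some $\delta$ | $\sqrt d\,\delta\log(1/\delta)$ |

## B Theorem Proofs

Throughout, $k:=m-1$, and $Z$ denotes the output of the representation under discussion.

### B.1 Proof of Theorem 1 (Lower Bound on the Cost of Near-Minimizers)

Let $n$ be an integer that is sufficiently large in terms of $m$, and put $\gamma:=\pi/(5n)$. Let $\Gamma$ be a maximal $\gamma$-separated subset of the ball of radius $1/2$ in $\mathbb R^{k-2}$ (one point if $k=2$). Put
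$$N:=n|\Gamma|\asymp n^{k-1},\quad \kappa:=\gamma^2/8,\quad \varepsilon:=N^{-1/2},\quad q:=\varepsilon\kappa,\quad \zeta:=\varepsilon q,\quad \Lambda:=10^5\sqrt k.$$

**Directions.** Define unit vectors in $\mathbb R^k$ by
$$e(h,\theta):=\Big(\sqrt{1-\|h\|^2}\cos\theta,\ \sqrt{1-\|h\|^2}\sin\theta,\ h\Big).$$
For $i=(h,j,b)\in\Gamma\times\mathbb Z_{2n}\times\{0,1\}$, put $e_i:=e(h,(5j+b)\gamma)$. Distinct directions are at least $\gamma/2$ apart, so
$$\langle e_i,e_{i'}\rangle\le1-\kappa\qquad(i\ne i').\tag{2}$$

**Cube.** Index the coordinates of $[0,1)^N$ by the pairs $(h,j)$ with $j$ even. For such a pair set
$$b_{h,j}(y):=\mathbf 1(y_{h,j}\ge1/2),\qquad b_{h,j+1}(y):=1-b_{h,j}(y).$$
For $i=(h,j,b)$ let $Q_i:=\{y:b_{h,j}(y)=b\}$. This is a half-cube determined by one coordinate $a(i)$. Each coordinate belongs to four indices.

Let $\Phi$ map the cube into a Euclidean space so that, for some $D\ge1$,
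$$\tfrac45\|y-y'\|_\infty\le\|\Phi(y)-\Phi(y')\|\le\|y-y'\|_2,\qquad\|\Phi(y)\|\le D.\tag{3}$$
For this theorem take $\Phi(y):=\bigotimes_a(\cos y_a,\sin y_a)$ and $D=1$. Then
$$\|\Phi(y)-\Phi(y')\|^2=2-2\prod_a\cos(y_a-y'_a).$$
Every cosine is in $(0,1]$, so this lies between the maximum and the sum of the numbers $2-2\cos(y_a-y'_a)$. That proves (3).

**Distribution.** Inputs have four blocks $(v,t,\ell,\omega)$, with $t\in\mathbb R^k$ and $\ell,\omega\in\mathbb R$. The *seed* $\omega$ is uniform on $[0,\zeta]$ and independent of the rest. Define a measure $\mu$ and an *imbalance* $\varphi(x)\in\mathbb R^k$ as follows.

| Type | Mass | Uniform choices | Point | $\varphi$ |
|---|---|---|---|---|
| heavy | $1$ | $i$, then $y\in Q_i$ | $(\Phi(y),\varepsilon e_i,0,\omega)$ | $\varepsilon e_i$ |
| light | $q$ | $i$, then $y\notin Q_i$ | $(\Phi(y),\varepsilon e_i/2,0,\omega)$ | $-e_i/\kappa$ |
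| reserve | $1$ | $e$ among the $2k$ signed basis vectors | $(0,\zeta e,D,\omega)$ | $\Lambda De$ |

The imbalance integrates to zero over the reserve. Since $q/\kappa=\varepsilon$, it also integrates to zero over the other points.

Let $X$ have law $\mu/W$, where $W:=2+q$. Put $\eta_s:=1/m+c_0\varphi_s$ for $s\le k$, and give the remaining probability to group $m$. The imbalance is a function of $(t,\ell)$, which takes finitely many values. So a sufficiently small $c_0>0$, depending on $n$, gives valid probabilities with Lipschitz constants as small as we wish. The groups are equally likely, and
$$f\text{ is perfectly fair}\iff\mathbb E[\varphi(X)\mid Z]=0.$$

The support has diameter at most $3D$, and we rescale it at the end. A *site* is a heavy point with its seed set to zero. Put $o:=(0,0,D,0)$. Every input is within $2D$ of $o$, and every reserve point is within $2D$ of every site.

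**Step 1: a representation with small worst-case cost.** Let $f_0$ send each heavy point to its site and the reserve to $o$. Let it send the light point $(i,y)$ to the site $(i,y')$, where $y'\in Q_i$ is obtained by shifting coordinate $a(i)$ by $\pm1/2$. Sites receive heavy and light mass in the ratio $1:q$, and $\varepsilon e_i-qe_i/\kappa=0$. Thus $f_0$ is perfectly fair.

Let $u$ be 1-Lipschitz and put $U(y):=u(\Phi(y),0,0,0)$. By (3), $\|\nabla U\|_2\le1$ almost everywhere. Integrating along coordinate lines, the mean of $|U(y)-U(y')|$ over light points is at most
$$\frac1N\sum_a\int|\partial_aU|\le N^{-1/2}=\varepsilon.\tag{4}$$
For a light point, the other blocks change $u$ by at most $3\varepsilon/2+\zeta$. Heavy points move by at most $\zeta$, and reserve points by at most $2\zeta$. By (1),
$$M(f_0)\le\frac{q(5\varepsilon/2+\zeta)+3\zeta}{W}\le3\zeta.\tag{5}$$

**Step 2: a representation with small reconstruction error.** We define $f_1$, which again sends each heavy point to its site. Fix $y$ and $h$, and extend $b_j:=b_{h,j}(y)$ periodically to $j\in\mathbb Z$. The heavy and light points over $(y,h)$ have angles
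$$\alpha_j=(5j+b_j)\gamma,\qquad\beta_j=(5j+1-b_j)\gamma,$$
respectively. Put $\sigma_j:=\alpha_j-\beta_j$ for even $j$ and $\sigma_j:=0$ for odd $j$. Then $\sigma_j-\sigma_{j-1}=\alpha_j-\beta_j$ for all $j$. Since $\beta_{j+1}-\beta_j\ge4\gamma$,
$$\pi_j:=\frac{\gamma+\sigma_j}{\beta_{j+1}-\beta_j}\in[0,\tfrac12].$$

Send light point $j$ to site $j+1$ with probability $\pi_j$, to site $j-1$ with probability $\pi_{j-1}$, and otherwise to site $j$. Each site again receives heavy and light mass in the ratio $1:q$. The light angles arriving at site $j$ are within $6\gamma$ of $\alpha_j$, and their mean is
$$\beta_j+(\gamma+\sigma_j)-(\gamma+\sigma_{j-1})=\alpha_j.$$
Since $\|\partial_\theta^2e\|\le1$, Taylor's theorem bounds the remaining imbalance by $18\gamma^2\varepsilon=144q$ per unit of heavy mass.

Cancel this imbalance coordinate by coordinate, by sending reserve mass to the site. The total mass needed is at most $144\sqrt k\,q/(\Lambda D)$. For large $n$ this is less than $1/(2k)$, the mass of each reserve type. Send the unused reserve to $o$. It is balanced because all sites are balanced and $\int\varphi\,d\mu=0$.

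Thus $f_1$ is perfectly fair. Using the seed for its random choices makes it deterministic. For large $n$,
$$W\operatorname{Rec}(f_1)\le q(3\varepsilon/2+\zeta)+3\zeta+288\sqrt k\,q/\Lambda\le q/72.$$
Every near-minimizer $f$, in either sense of the theorem, therefore satisfies
$$W\operatorname{Rec}(f)\le q/36.\tag{6}$$

**Step 3: a pointwise inequality.** For $p$ in the unit ball of $\mathbb R^k$ and any point $x=(v,t,\ell,\omega)$ of the ambient space, put
$$g_i(v):=\operatorname{dist}(v,\Phi(Q_i)),\qquad\chi_i(p):=\Big(1-\frac{1-\langle e_i,p\rangle}{\kappa}\Big)_+,$$
$$H(x,p):=\max_i g_i(v)\chi_i(p)-\langle t,p\rangle.$$
We have $0\le\chi_i\le1$ and $\chi_i(0)=0$. By (2), $\chi_{i'}(e_i)=\mathbf 1(i'=i)$.

Choose a measurable minimizer $w(z)$ of the continuous function $H(z,\cdot)$. We may take $w(o)=0$, since $H(o,\cdot)\ge0=H(o,0)$. As $H$ is $\sqrt2$-Lipschitz in $x$,
$$H(x,w(z))-H(x,p)\le3\|x-z\|\quad\text{for all }x,z,p.$$

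For a heavy point with index $i$, we have $H(x,e_i)=-\varepsilon$ and $H(x,w)\ge-\varepsilon\langle e_i,w\rangle$. For a light point, $H(x,0)=0$ and $g_i(v)\le1/2$, so
$$H(x,w)\ge g_i(v)-\frac{1-\langle e_i,w\rangle}{\kappa}-\frac\varepsilon2.$$
Define $\psi:=\varepsilon$ on heavy points and $\psi:=g_i(v)-1/\kappa-\varepsilon/2$ on light points. For both types we obtain
$$\psi(x)\le3\|x-z\|+\langle\varphi(x),w(z)\rangle\quad\text{for all }z.\tag{7}$$
By (3), the mean of $g_i(v)$ over light points is at least $\frac45\cdot\frac14$. Hence, for large $n$,
$$\int_{\text{heavy}\,\cup\,\text{light}}\psi\,d\mu\ge q(1/5-\varepsilon/2)\ge q/6.\tag{8}$$

**Step 4: every near-minimizer is costly.** Let $f$ be perfectly fair and satisfy (6). Let $R$ be the event that $X$ is in the reserve, and let $E:=\{\Pr(R\mid Z)>1/2\}$. Put $\tilde Z:=o$ on $E$ and $\tilde Z:=Z$ otherwise.

Fairness gives $\mathbb E\langle\varphi(X),w(\tilde Z)\rangle=0$. Since $w(o)=0$, it follows that
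$$\mathbb E\big[\langle\varphi(X),w(\tilde Z)\rangle\mathbf 1_{R^c}\big]\le\Lambda D\Pr(R\setminus E).$$
Integrate (7) over $R^c$ with $z=\tilde Z$, and use (8):
$$q/6\le3W\operatorname{Rec}(f)+6DW\Pr(E\setminus R)+\Lambda DW\Pr(R\setminus E).$$
By (6), $D\Pr(E\triangle R)\ge q/(12\Lambda W)$.

Take $u(x):=\ell-D/2$, which equals $D/2$ on $R$ and $-D/2$ on the other inputs. Then
$$\Delta_f(u)=\frac D2\Pr(E\triangle R)\ge\frac q{72\Lambda}.$$
The optimal decision is $\mathbf 1_R$. It is independent of $S$ because the reserve and its complement are both balanced.

**Rescaling.** Divide all distances, and $u$, by $3D$. With (5), this gives
$$M(f_0)\le\zeta/D,\qquad\Delta_f(u)\ge c\,q/D.\tag{9}$$
Here $D=1$, $\zeta=\kappa/N\asymp n^{-m}$ and $q=\kappa/\sqrt N\asymp n^{-(m+2)/2}$. Choose the least admissible $n$ with $\zeta\le\delta$. Then $\zeta\asymp\delta$ and $q\asymp\delta^{1/2+1/m}$. □

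### B.2 Proof of Theorem 2 (Lower Bounds by Dimension and for Other Norms)

(a) Use the preceding construction with $\Phi(y)=y$ and $D=\sqrt N$, which satisfy (3). Choose the largest $n$ with $N+k+2\le d$, and pad $\Phi$ with zeros. Then $N\asymp d$. With $\delta:=\zeta/D$, (9) gives $M(f)\ge c\,\delta/\varepsilon\ge c\sqrt d\,\delta$.

(b) Use $\Phi(y)=y$, $D=1$, $\varepsilon=1/N$ and the norm $(\|v\|_\infty^2+\|t\|_2^2+\ell^2+\omega^2)^{1/2}$. Condition (3) still holds. Now $U$ is 1-Lipschitz for $\|\cdot\|_\infty$, so $\sum_a|\partial_aU|\le1$ and the left side of (4) is at most $1/N=\varepsilon$. The other steps are unchanged. In (9) we now have $\zeta=\kappa/N^2\asymp n^{-(2m-2)}$ and $q=\kappa/N\asymp n^{-m}$. □

### B.3 Proof of Theorem 3 (Dimension-Free Converse)

Let $\mathcal X_0\subset\mathcal X$ be a finite $\delta$-net, and let $\bar X$ be a nearest net point to $X$. Given $Z=X^f$, draw $\bar X'$ independently from the conditional law of $\bar X$.

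A *labelling* assigns labels to some points of $\mathcal X_0$. It *distinguishes* two points if both are labelled and their labels differ. It is *$\sigma$-separated* if distinguished points are always at least $\sigma$ apart.

**Lemma 1.** *A $\sigma$-separated labelling distinguishes $\bar X$ and $\bar X'$ with probability at most $16\delta/\sigma$.*

*Proof.* Give each label an independent uniform sign. Set $u=\pm\sigma/2$ on the labelled points accordingly, and extend $u$ to a 1-Lipschitz function. By concavity of the minimum,
$$\mathbb E\min\big(u_+(\bar X),u_-(\bar X')\big)\le\mathbb E\min\big(\mathbb E[u_+(\bar X)\mid Z],\mathbb E[u_-(\bar X)\mid Z]\big)\le M(f)+\delta\le2\delta.$$
Averaged over the signs, the left side is at least $\sigma/8$ times the probability in question. □

**Lemma 2.** *Let nonempty sets $A_i$, at most $n$ in number, cover $\mathcal X_0$. Let $\rho>0$ and $t:=\rho/(200\log(200n))$. There is a random $t$-separated labelling that labels each point with probability at least $0.99$, and uses label $i$ only within distance $\rho$ of $A_i$.*

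*Proof.* Draw independent exponential variables $\xi_i$ with mean $200t$. If any exceeds $\rho$, label nothing. This has probability at most $1/200$. Otherwise, give $x$ label $i$ if the score $\xi_i-\operatorname{dist}(x,A_i)$ exceeds every other score by at least $t$.

The winning score is nonnegative, so $\operatorname{dist}(x,A_i)\le\rho$. Differences of scores are 2-Lipschitz, which gives the separation. Finally, $\Pr(\xi_i\ge a+t)\ge e^{-1/200}\Pr(\xi_i\ge a)$ for every real $a$. Conditioning on the other variables and summing over $i$ shows that some score wins by $t$ with probability at least $e^{-1/200}\ge 1-1/200$. □

**Lemma 3.** *Take $N$ covers as in Lemma 2. Call a pair of points* split *if, in one of the covers, no set is within distance $\rho$ of both. There is a random $(ct/\sqrt N)$-separated labelling that labels each point with probability at least $0.98$, and distinguishes each split pair with probability at least $1/5$.*

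*Proof.* Apply Lemma 2 to cover $j$, and give its labels independent uniform values $\pm t/2$. Extend these to a bounded 1-Lipschitz function $F_j$ on $\mathbb R^d$.

We use the following consequence of Lasry and Lions (1986). For every $a>0$, a bounded 1-Lipschitz function on a Hilbert space is uniformly within $a$ of a differentiable 1-Lipschitz function whose gradient is $(C/a)$-Lipschitz, with $C$ absolute. Take such an approximation $\tilde F_j$ with $a=t/8$. Put $V:=\sum_j\epsilon_j\tilde F_j$, with new independent uniform signs $\epsilon_j$.

Cut $\mathbb R$ into intervals using a uniformly shifted grid of spacing $t/2$. Label $x$ by the interval containing $V(x)$, provided that $V(x)$ is at least $t/400$ from the grid and $\|\nabla V(x)\|\le10\sqrt N$. The first condition fails with probability $0.01$. The second fails with probability at most $0.01$, because $\mathbb E\|\nabla V(x)\|^2\le N$.

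If two distinguished points are at distance $r$, then
$$t/200\le|V(x)-V(x')|\le10\sqrt N\,r+CNr^2/t.$$
Hence $r\ge ct/\sqrt N$.

Suppose cover $j$ splits $(x,x')$. With probability at least $0.49$, both points are labelled by that cover with opposite values, so $|\tilde F_j(x)-\tilde F_j(x')|\ge3t/4$. Given this and the other signs, at least one value of $\epsilon_j$ makes $|V(x)-V(x')|\ge3t/4$. The pair is therefore distinguished with probability at least $0.245-0.04>1/5$. □

**Step 1: reduction to a convex decision problem.** Consider randomized maps $f'$ of $X$ and $G$ of $Z$, both with outputs in $\mathcal X_0$. We minimize $\operatorname{Rec}(f')$ subject to $(S,X^{f'})$ and $(S,G(Z))$ having the same law. Constant maps are feasible.

The attainable laws and errors form finite-dimensional convex sets. They are compact, by weak-* compactness of kernels into a finite set. Introduce multipliers $\alpha(y,s)$ for the constraints. With $\eta:=(\eta_1,\dots,\eta_k)$, write
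$$\mathbb E[\alpha(y,S)\mid X]=b(y)+\langle w(y),\eta(X)\rangle,\qquad w(y)\in\mathbb R^k.$$
By the minimax theorem, the minimum is the supremum over $\alpha$ of
$$\mathbb E\min_{y\in\mathcal X_0}\big[\|X-y\|+b(y)+\langle w(y),\eta(X)\rangle\big]-\mathbb E\max_{y\in\mathcal X_0}\big[b(y)+\langle w(y),\mathbb E[\eta(X)\mid Z]\rangle\big].\tag{10}$$

Fix $\alpha$ and let $K:=\operatorname{conv}w(\mathcal X_0)$. For $p\in K$, let $\nu$ range over probability vectors on $\mathcal X_0$ with $\sum_y\nu_yw(y)=p$. Define
$$H(x,p):=\min_\nu\sum_y\nu_y\|x-y\|,\qquad\bar b(p):=\max_\nu\sum_y\nu_yb(y).$$
The function $H$ takes values in $[0,1]$. It is 1-Lipschitz in $x$, and convex and piecewise linear in $p$. Also, $H(x,w(x))=0$ for $x\in\mathcal X_0$.

For every $p\in K$, the minimum in (10) is at most $H(X,p)+\bar b(p)+\langle p,\eta(X)\rangle$. The maximum is at least $\bar b(p)+\langle p,\mathbb E[\eta(X)\mid Z]\rangle$. Substitute $p=p(\bar X')$, for any map $p:\mathcal X_0\to K$. The inner products then have equal expectations, by conditional independence. So (10) is at most
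$$\delta+\mathbb E\,H(\bar X,p(\bar X')).\tag{11}$$

If $K$ is a point, the expectation is zero. Otherwise we work in the affine hull of $K$, which has dimension at most $k$, and write $B$ for its unit ball. We use two classical facts about convex bodies of dimension at most $k$. Each has an affine image between $B$ and $kB$ (John's theorem). Each body $J$ with centroid $0$ satisfies $-J\subset kJ$ (Minkowski–Radon). By the first, we may assume $B\subset K\subset kB$.

**Step 2: choice of action.** Fix $0<\tau\le1/4$. For $x\in\mathcal X_0$, let $K_a(x):=\{p\in K:H(x,p)\le a\}$. Convexity gives, for $a\ge\tau$,
$$K_a(x)-w(x)\subset(a/\tau)\big(K_\tau(x)-w(x)\big).$$
Since $K_1(x)=K$, the set $K_\tau(x)$ contains a ball of radius $\tau$. Let $p(x)$ be its centroid. The second classical fact gives
$$K_a(x)-K_a(x)\subset\frac{(k+1)a}{\tau}\big(K_\tau(x)-p(x)\big).\tag{12}$$

Fix $r\in[4\tau,1]$ and $\rho\in[2\tau,2]$. Call $(x,x')$ *bad* if $H(x,p(x'))>r$. We construct a labelling that distinguishes bad pairs.

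**Step 3: local coordinates.** A *frame* for $x$ is an affine map $L$ with
$$\tfrac12B\subset LK_\rho(x)\subset2kB.$$
John's theorem gives an affine map taking $K_\rho(x)$ to a body between $B$ and $kB$. Its coefficients are at most $C/\tau$ in absolute value, because $K_\rho(x)\subset kB$ contains a ball of radius $\tau$. Round them to a grid of constant spacing, fine enough that images of points of $kB$ move by at most $1/2$. Comparing support functions shows that the result is a frame.

Thus a family of at most $(C/\tau)^{k(k+1)}$ maps contains a frame for every $x$, and each map satisfies $LK\subset(C/\tau)B$. Let $A_L$ be the set of points for which $L$ is a frame, and discard $L$ if this set is empty.

Suppose $x'$ is within $\rho/2$ of some $x_0\in A_L$. Then $K_\tau(x')\subset K_\rho(x_0)\subset K_{2\rho}(x')$. Applying (12) with $a=2\rho$ gives
$$\|Lp(x')\|\le2k,\qquad Lp(x')+\kappa B\subset LK_\tau(x'),\qquad\text{where }\kappa:=\frac{\tau}{2(k+1)\rho}.\tag{13}$$

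**Step 4: viewpoints.** Take a $\sqrt\kappa$-net of the sphere of radius $2k+2$, with $N\le C(\rho/\tau)^{(k-1)/2}$ points. For each $L$ and each point $v$ of this net, partition the points $y\in\mathcal X_0$ by the value of
$$\Big\lfloor\frac2\kappa\operatorname{dist}\big(v,LK_{r/2}(y)\big)\Big\rfloor.$$
Each partition has at most $C/\tau^2$ classes.

We claim that if $(x,x')$ is bad and $x'$ is within $\rho/2$ of $A_L$, then the $N$ partitions for $L$ split the pair at distance $r/4$.

Write $p:=Lp(x')$. Since $p\notin LK_r(x)$, there is a unit vector $e$ with $\langle e,z-p\rangle\le0$ for all $z\in LK_r(x)$. By (13), the ray from $p$ in direction $e$ meets the sphere at distance at least 2 from $p$. Choose $v$ within $\sqrt\kappa$ of that intersection, and put $a:=\langle e,v-p\rangle\ge1$. Then
$$\|v-p\|\le\sqrt{a^2+\kappa}\le a+\kappa/2.$$

If $\|y-x\|\le r/4$, then $K_{r/2}(y)\subset K_r(x)$, so $\operatorname{dist}(v,LK_{r/2}(y))\ge a$. If $\|y'-x'\|\le r/4$, then $K_{r/2}(y')\supset K_\tau(x')$, so (13) gives $\operatorname{dist}(v,LK_{r/2}(y'))\le a-\kappa/2$. Hence $y$ and $y'$ lie in different classes, which proves the claim.

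**Step 5: the probability of a bad pair.** Apply Lemma 2 to the cover $(A_L)$, with radius $\rho/2$, to obtain a labelling $\ell_0$. Independently for each $L$, apply Lemma 3 to its partitions, with radius $r/4$, to obtain $\ell_L$. Give $y$ the label $(L,\ell_L(y))$, where $L=\ell_0(y)$, whenever both parts are defined. This labelling is $\sigma$-separated for
$$\sigma=\frac{c\,\min(\rho,\ r/\sqrt N)}{\log(1/\tau)}.\tag{14}$$

Both points of a bad pair receive $\ell_0$-labels with probability at least $0.98$. If these labels agree, Step 4 shows that the pair is distinguished with conditional probability at least $1/5$. If they differ, that probability is at least $0.96$. Each bad pair is thus distinguished with probability at least $1/6$. Averaging Lemma 1 over the labelling gives
$$\Pr\big(H(\bar X,p(\bar X'))>r\big)\le96\,\delta/\sigma.$$

Put $\theta:=4/(m+2)$ and choose $\rho:=2\tau(r/\tau)^\theta$. Then $\sqrt N\le C(r/\tau)^{1-\theta}$, so $r/\sqrt N\ge c\rho$. Integrating over $r$ yields
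$$\mathbb E\,H(\bar X,p(\bar X'))\le4\tau+C\delta\log(1/\tau)\,\tau^{\theta-1}\int_\tau^1r^{-\theta}\,dr.\tag{15}$$

For $m=2$ we have $\theta=1$, and we take $\tau=\delta$. For $m\ge3$ the integral is bounded, and we take $\tau=(\delta\log(1/\delta))^{1/(2-\theta)}$, where $1/(2-\theta)=1/2+1/m$. If the chosen $\tau$ exceeds $1/4$, a constant representation already satisfies the theorem. Otherwise, (11) and (15) bound (10) by the stated quantity, uniformly in $\alpha$. □

### B.4 Proof of Theorem 4 (Upper Bounds by Dimension and for Other Norms)

(a) Let $f'$ output $\bar X'$. This is a post-processing of $Z$, and $\operatorname{Rec}(f')\le\delta+\mathbb E\|\bar X-\bar X'\|$.

Fix $r>0$ and project onto a uniformly random unit vector. Two points more than $r$ apart have projections at least $r/(4\sqrt d)$ apart with probability at least $1/2$. Label points by the intervals of a uniformly shifted grid of spacing $a:=r/(8\sqrt d)$, omitting those that project within $a/200$ of the grid. This labelling is $(a/100)$-separated, and it distinguishes each such pair with probability at least $0.48$. Lemma 1 gives
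$$\Pr(\|\bar X-\bar X'\|>r)\le C\sqrt d\,\delta/r.$$
Integrating over $r\in[\delta,1]$ proves the claim.

(b) In B.3, only Lemma 3 uses the Euclidean norm on the inputs. For an arbitrary norm, omit the smoothing and the gradient condition. The function $V=\sum_j\epsilon_jF_j$ is $N$-Lipschitz, so the lemma holds with separation $ct/N$. Thus (14) holds with $r/N$ in place of $r/\sqrt N$.

Now choose $\theta:=2/m$. Then $N\le C(r/\tau)^{1-\theta}$, and (15) follows as before. The resulting exponent is $1/(2-\theta)=m/(2m-2)$. □
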